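# Random-effects distributions in linear mixed-effects models with arbitrary stationary errors: identification and adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear mixed-effects model when the errors of each individual form a stationary sequence whose marginal law and serial dependence are both unknown. The design is common to all individuals and the number $J$ of observation times is fixed. We determine exactly which linear functions of the random effects have an identified law. The answer depends on the position of the roots of one polynomial relative to the unit circle. For a growth curve of degree $p$, the joint law of the coefficients of order greater than $p/2$ is identified from $p+2$ equally spaced times, and no value of $J$ identifies the law of another coefficient. In the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, the law of the slope is identified if and only if two pairs of times have the same gap. From three equally spaced times we build a data-driven estimator of the slope density. We prove an oracle inequality and show that the estimator attains the minimax rate adaptively, without logarithmic loss.

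**Keywords.** Linear mixed-effects model. Stationary errors. Identification. Deconvolution. Adaptive estimation. Minimax rate.

## 1. Introduction

Longitudinal data are often described by individual regression lines,
$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}$$
This is a special case of the model
$$Y_k=Zb_k+\varepsilon_k\in\mathbb R^J, \tag{2}$$
where $Z$ is a known $J\times q$ matrix and $b_k\in\mathbb R^q$ contains the random effects. The coordinates of $b_k$ may be dependent. Our assumptions are these:

- **(A1)** The pairs $(b_k,\varepsilon_k)$ are i.i.d., and $b_k$ is independent of $\varepsilon_k$.
- **(A2)** The coordinates of $\varepsilon_k$ are $J$ consecutive terms of a strictly stationary sequence.
- **(A3)** The characteristic function of $\varepsilon_k$ has no zero, and that of $b_k$ is nonzero on a dense set.

The second half of (A3) holds, for example, when $b_k$ has an exponential moment. We ask what can be learned about the law of $b_k$ when nothing else is known.

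In parametric work it is standard to let the errors of an individual be serially correlated (Pinheiro and Bates, 2000). Separating individual trends from persistent errors is also a central issue in the study of earnings (Guvenen, 2009). These analyses rely on Gaussian likelihoods or on covariance structures.

Nonparametric work relies on deconvolution. Fan (1991) gives the rates for a known error law. An unknown error law can be learned from repeated measurements with independent errors: see Kotlarski (1967), Li and Vuong (1998), Delaigle et al. (2008) and Comte and Kappus (2015). For Model (1), Comte and Samson (2012) introduced deconvolution estimators. Mabon (2014), our starting point, proved oracle inequalities for i.i.d. errors of unknown law and at least six equally spaced times. Her method learns the error law from a contrast that eliminates the random effects. Independence over time then transfers this knowledge to the contrasts that contain $\beta_k$. That step is unavailable under (A2).

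The closest results with dependent errors come from econometrics. Arellano and Bonhomme (2012) identify the law of the random effects when the errors are ARMA processes with independent innovations. Botosaru and Powell (2026) and Tang and Yu (2026) leave the serial dependence unrestricted, but use regressors that vary across individuals. Their conditions fail for a common design such as (1). Stationarity has been used to identify average and quantile effects (Graham and Powell, 2012; Chernozhukov et al., 2013). To our knowledge it was not known to identify the slope distribution in (1).

Our main result, Theorem 2.1, is a necessary and sufficient condition for identification under (A1)–(A3). It needs no moment, symmetry, mixing or linear-process assumption. Theorem 2.3 shows that equal spacing, a convenience when errors are independent, now does real work: a repeated gap is exactly what identifies the slope distribution. Theorems 3.1 and 3.2 then solve the adaptive estimation problem for $f_\beta$ from three times, with a matching lower bound for every fixed $J$.

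Section 2 treats identification. Section 3 presents the estimator, the choice of its cutoff and its rate. Section 4 contains the proofs, and Appendix A states the classical tools they use.

## 2. Statistical model and identification

### 2.1. Notations

We drop the index $k$ when discussing one individual. The characteristic function of a random vector $X$ is written $f_X^*$, whether or not $X$ has a density $f_X$. For a function $\varphi$ we set $\varphi^*(u)=\int e^{iu\cdot x}\varphi(x)\,dx$, and $\|\varphi\|$ is its $\mathbb L^2$ norm. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

A feature of the law of $b$ is *identified* if it is the same for any two pairs $(b,\varepsilon)$ that satisfy the assumptions and give the same law to $Y$.

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. We identify $u\in\mathbb R^J$ with $u(z)=\sum_{j=1}^Ju_jz^{j-1}\in\mathcal P_{J-1}$. Assumption (A2) is then equivalent to
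$$f_\varepsilon^*(zu)=f_\varepsilon^*(u)\qquad\text{for all }u\in\mathcal P_{J-2}. \tag{3}$$
Indeed, (3) says that $(\varepsilon_1,\dots,\varepsilon_{J-1})$ and $(\varepsilon_2,\dots,\varepsilon_J)$ have the same law. In that case the conditional law of $\varepsilon_J$ given the previous coordinates defines a stationary Markov chain of order $J-1$ that extends $\varepsilon$.

### 2.2. Identification for a general design

Suppose that the first $J-1$ rows of $Z$ have rank $q$. Let $\mathcal K=\ker Z^\top\subset\mathcal P_{J-1}$ be the space of contrasts that eliminate $b$. Write the monic greatest common divisor of its elements as $z^dg(z)$, with $g(0)\ne0$. We call $g$ the *design polynomial*.

Since $\mathcal K^\perp$ is the column space of $Z$, the roots of $g$ can be read from the design. A number $\lambda\neq0$ is a root of multiplicity at least $r$ exactly when the sequences $(j^l\lambda^j)_{1\le j\le J}$, $0\le l<r$, lie in the complex column space of $Z$.

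Let $r_\lambda$ be the multiplicity of the root $\lambda$, and put
$$g_-=\prod_{|\lambda|<1}(z-\lambda)^{r_\lambda},\qquad g_+=\prod_{|\lambda|>1}(z-\lambda)^{r_\lambda},\qquad g_\circ=\prod_{|\lambda|=1}(z-\lambda)^{\lceil r_\lambda/2\rceil}.$$
Define two subspaces of $\mathbb R^q$ by
$$W_\pm=\{Z^\top u:\ u\in\mathcal P_{J-1},\ g_\pm g_\circ\text{ divides }u\}.$$

**Theorem 2.1.** *Consider Model (2) under (A1)–(A3), and suppose that the first $J-1$ rows of $Z$ have rank $q$. Then $f_b^*(w)$ is identified if and only if $w\in W_-\cup W_+$. Consequently, for a matrix $M$ with $q$ columns, the law of $Mb$ is identified if and only if the row space of $M$ is contained in $W_-$ or in $W_+$.*

**Corollary 2.2.** *Assume (A1)–(A3).*

1. *Let $Y_j=b_0+b_1t_j+\dots+b_pt_j^p+\varepsilon_j$, with $t_j=j\Delta$ and $J\ge p+2$. The joint law of $(b_l)_{l>p/2}$ is identified. The law of $\sum_lw_lb_l$ is not identified if $w_l\ne0$ for some $l\le p/2$.*
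2. *In the setting of Theorem 2.1, the whole law of $b$ is identified if and only if the roots of $g$ lie all strictly inside, or all strictly outside, the unit circle.*
3. *If $J\ge q+2$, the whole law of $b$ is identified for Lebesgue-almost every $Z$.*

Thus three times identify the law of the slope of a line. Five times identify the joint law of the two leading coefficients of a cubic. No number of times identifies the law of the linear coefficient of a parabola.

The union in Theorem 2.1 cannot be replaced by a sum. If $Y_j=2^jb_1+3^{-j}b_2+\varepsilon_j$ and $J\geq3$, the laws of $b_1$ and $b_2$ are both identified, but their joint law is not.

The mechanism is easiest to see in Model (1) with $t_j=j$, when $f_Y^*$ has no zero. Put $D_j=Y_{j+1}-Y_j$. The variables $Y_1+lD_1$ and $Y_2+lD_2$ equal $\alpha+(l+1)\beta$ and $\alpha+(l+2)\beta$, plus errors that have the same law. The errors therefore cancel in each ratio below, and the product telescopes:
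$$\prod_{l=0}^{n-1}\frac{f^*_{Y_2+lD_2}(v/n)}{f^*_{Y_1+lD_1}(v/n)}=\frac{f^*_{\alpha+(n+1)\beta}(v/n)}{f^*_{\alpha+\beta}(v/n)}\ \xrightarrow[n\to\infty]{}\ f_\beta^*(v).$$

For a general design, the time shift acts linearly on frequencies, and we must find the frequencies that its orbits join to arbitrarily small neighbourhoods of the origin. Two ingredients have relatives elsewhere. The condition $g=1$ is analogous to the controllability test of Hautus (1969). The fact that half of a unipotent Jordan block can be reached is known in linear dynamics (Bayart and Matheron, 2009, Chapter 2), and we include a short proof.

### 2.3. Identification of the slope at arbitrary times

**Theorem 2.3.** *Consider Model (1) with $J\ge2$ and any times $t_1<\dots<t_J$. Assume (A1) and (A3), and replace (A2) by $\varepsilon_j=e(t_j)$ for some strictly stationary process $(e(t))_{t\in\mathbb R}$. The law of $\beta$ is identified if and only if the gaps $t_l-t_j$, $j<l$, are not all distinct.*

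For example, the times $1,2,3$ identify the law of the slope, whereas the times $1,2,4,\dots,2^{J-1}$ do not, however large $J$ is.

## 3. Estimation procedure and cutoff selection

We now consider Model (1) with $t_j=j\Delta$ and $J\ge3$. Dividing the data by $\Delta$, we may take $\Delta=1$.

### 3.1. Estimation of $f_\beta$

Let $\eta=\varepsilon_2-\varepsilon_1$, so that $D_1=\beta+\eta$. In this section (A3) is replaced by the following assumption.

- **(A4)** The function $f_{D_1}^*$ has no zero, $\|f_\beta\|\le L$, and $\mathbb E|Y_j|^{12}\le L$ for $j\le3$. For $j=1,2$, the measure $\mathbb E[(1+Y_j^2)\mathbb 1\{D_j\in dx\}]$ has a density bounded by $L$.

Given the moment bounds, the last condition holds for some $L$ whenever $f_\beta(x)(1+x^2+\mathbb E[\alpha^2\mid\beta=x])$ is bounded. Define
$$A(v)=i\,\mathbb E\big[Y_2e^{ivD_2}-Y_1e^{ivD_1}\big],\qquad B(v)=\mathbb E\,e^{ivD_1}=f_\beta^*(v)f_\eta^*(v).$$
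By (A1) and (A2), the pair $(Y_2,D_2)$ has the law of $(Y_1+\beta,D_1)$. Hence
$$A(v)=i\,\mathbb E[\beta e^{ivD_1}]=(f_\beta^*)'(v)f_\eta^*(v).$$
This gives an identity of Kotlarski's type, although no two errors are assumed independent:
$$f_\beta^*(v)=\exp\int_0^v\psi(w)\,dw,\qquad\psi=A/B. \tag{4}$$

Let $\hat A$ and $\hat B$ be the empirical means corresponding to $A$ and $B$. Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc. If $\hat B$ has no zero in $[0,m]$, set
$$\hat f_{\beta,m}(x)=\frac1{2\pi}\int_{-m}^me^{-ivx}\,\Pi\Big(\exp\int_0^v\frac{\hat A(w)}{\hat B(w)}\,dw\Big)\,dv. \tag{5}$$
Its target is the function $f_{\beta,m}$ with Fourier transform $f_\beta^*\mathbb 1_{[-m,m]}$.

### 3.2. Adaptive estimation procedure

Put
$$\omega=\frac{|A|+|B|}{|B|^2},\qquad\hat\omega=\frac{|\hat A|+|\hat B|}{|\hat B|^2},\qquad V(v)=\frac1N\int_0^v\omega^2,\qquad k_N=\frac{\log N}{\sqrt N},$$
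with $\hat\omega=\infty$ where $\hat B=0$. The quantity $V(v)$ controls the squared relative error at frequency $v$, so we stop when its estimate reaches one. We also keep the denominator away from zero by a threshold, as in Neumann (1997).

For a function $\varphi\ge0$, let
$$m[\varphi]=\sup\Big\{m\in[0,N]:\ \int_0^m\varphi^2\le N,\ \ \sup_{[0,m]}\varphi\le1/k_N\Big\},\qquad\sup\emptyset=0.$$
We select $\hat m=m[\hat\omega]$. This rule contains no unknown constant.

**Theorem 3.1.** *Assume (A1), (A2) and (A4), and let $\mathcal M_N=\{0\}\cup\{m\in[0,N]:\sup_{[0,m]}\omega\le1/(2k_N)\}$. There is a constant $C$, depending only on $L$, such that for all $N\ge2$,*
$$\mathbb E\|f_\beta-\hat f_{\beta,\hat m}\|^2\le C\inf_{m\in\mathcal M_N}\Big\{\|f_\beta-f_{\beta,m}\|^2+\int_0^m|f_\beta^*(v)|^2V(v)\,dv\Big\}+\frac CN. \tag{6}$$

No decay condition is imposed on $f_\beta^*$ or $f_\eta^*$. The theorem also applies to the leading coefficient of a growth curve of degree $p$, because $p-1$ differences reduce that model to (1) with stationary errors.

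### 3.3. Discussion of the rates

Let $\mathcal C(\delta,\gamma,L)$ be the set of models that satisfy (A1), (A2), (A4) and, for all $v$,
$$L^{-1}\le\langle v\rangle^{\delta+1/2}|f_\beta^*(v)|\le L,\qquad|\psi(v)|\le L,\qquad L^{-1}\le\langle v\rangle^{\gamma}|f_\eta^*(v)|\le L.$$
The squared bias is then of order $m^{-2\delta}$, as on a Sobolev ball of regularity $\delta$. Two-sided bounds of this kind are used by Li and Vuong (1998).

**Theorem 3.2.** *Let $J\ge3$, $\delta>1/2$ and $\gamma>0$. For every $L$ larger than some $L_0(J,\delta,\gamma)$, there are constants $c,C>0$ such that for all $N\ge2$,*
$$cN^{-\frac{2\delta}{2\delta+2\gamma+2}}\le\inf_{\tilde f}\sup_{\mathcal C(\delta,\gamma,L)}\mathbb E\|f_\beta-\tilde f\|^2\le\sup_{\mathcal C(\delta,\gamma,L)}\mathbb E\|f_\beta-\hat f_{\beta,\hat m}\|^2\le CN^{-\frac{2\delta}{2\delta+2\gamma+2}}.$$
*The infimum is over all estimators based on the $NJ$ observations.*

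If $f_\eta^*$ were known, deconvolution of $D_1$ would give the rate $N^{-2\delta/(2\delta+2\gamma+1)}$. Not knowing the error process thus costs as much as replacing $\gamma$ by $\gamma+1/2$. No fixed number of additional times removes this cost.

For i.i.d. errors, optimizing Proposition 2.2 of Mabon (2014) on this class gives the bound $N^{-2\delta/\max(2\delta+2\gamma+1,\,4\gamma)}$. Our rate is faster when $\delta<\gamma-1$, for instance for Laplace errors and $\delta<3$. On the other hand, her method needs no lower bound on $|f_\beta^*|$. We do not study rates for the other features identified by Theorem 2.1.

## 4. Proofs

The positive constants $c$ and $C$ may change from line to line.

### 4.1. Proof of Theorem 2.1

Let $\mathcal A=\mathbb R[z]/(g)$. Multiplication by $z$ is invertible on $\mathcal A$, since $g(0)\ne0$.

**Lemma 4.1.** *Let $H:\mathcal P_{J-1}\to\mathbb C$ be continuous. Suppose that $H(u+a)=H(u)$ for all $u\in\mathcal P_{J-1}$ and $a\in\mathcal K$, and that $H(zu)=H(u)$ for all $u\in\mathcal P_{J-2}$. Then $H(u)=h(u\bmod g)$, where $h$ is continuous on $\mathcal A$ and $h(z\xi)=h(\xi)$ for all $\xi$.*

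*Proof.* The last row of $Z$ is a combination of the others, so $\mathcal K$ contains a polynomial $a$ of degree exactly $J-1$. The map $\mathcal P_{J-1}\to\mathcal B=\mathbb R[z]/(a)$ is onto with kernel $\mathbb Ra$. We may therefore regard $H$ as a continuous function on $\mathcal B$. Every class has a representative in $\mathcal P_{J-2}$, so $H(z\xi)=H(\xi)$ on all of $\mathcal B$.

Consider the subspaces
$$\mathcal L=\{\zeta\in\mathcal B:H(\xi+s\zeta)=H(\xi)\text{ for all }\xi\in\mathcal B,\ s\in\mathbb R\},\qquad\mathcal L'=\{\zeta:z\zeta\in\mathcal L\}.$$
If $\zeta\in\mathcal L'$, then $H(\xi+s\zeta)=H(z\xi+sz\zeta)=H(z\xi)=H(\xi)$. Hence $\mathcal L'\subset\mathcal L$. But $\mathcal L'$ is the kernel of a linear map $\mathcal B\to\mathcal B/\mathcal L$, so $\dim\mathcal L'\ge\dim\mathcal L$. Therefore
$$\zeta\in\mathcal L\iff z\zeta\in\mathcal L.$$
The forward implication shows that $\mathcal L$ is an ideal. It contains the image of $\mathcal K$, hence $z^dg$ by Bézout's identity. The backward implication gives $g\in\mathcal L$. So $H$ factors through $\mathcal B/(g)=\mathcal A$. □

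**Lemma 4.2.** *For every $l\ge1$ there are a monic polynomial $P$ of degree $l$ and a polynomial $Q\in\mathcal P_{l-1}$ such that $P(t)-e^tQ(t)=O(t^{2l})$ as $t\to0$.*

*Proof.* These are Padé polynomials of the exponential. The requirement is a system of $2l$ linear equations on $\mathcal P_l\times\mathcal P_{l-1}$, which has dimension $2l+1$. So there is a nonzero solution. If $\deg P<l$, then $y=P-e^tQ$ solves $\partial^l(\partial-1)^ly=0$ with zero initial data. This forces $y=0$ and $P=Q=0$. Hence $\deg P=l$, and we normalize. □

**Sufficiency.** Let $(b,\varepsilon)$ and $(\tilde b,\tilde\varepsilon)$ give the same law to $Y$. The function $H=f_\varepsilon^*/f_{\tilde\varepsilon}^*$ is continuous, $H(0)=1$, and
$$f_{\tilde b}^*(Z^\top u)=H(u)f_b^*(Z^\top u). \tag{7}$$
For $a\in\mathcal K$, this gives $H(u+a)=H(u)$ whenever $f_b^*(Z^\top u)\ne0$. Such $u$ are dense, by (A3) and because $Z^\top$ is onto. So the equality holds everywhere. By (3), Lemma 4.1 applies. Let $h$ be the function it provides.

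Call $\xi$ *reachable* if there is a sequence $\xi_n\to0$ with $z^n\xi_n\to\xi$. A reachable $\xi\in\mathcal A$ satisfies
$$h(\xi)=\lim h(z^n\xi_n)=\lim h(\xi_n)=1.$$
We show that every multiple of $g_-g_\circ$ is reachable. Reachable elements form a vector space. We may use complex sequences and take real parts at the end. By the Chinese remainder theorem, it is enough to treat the component $\xi$ in each $\mathbb C[z]/(z-\lambda)^{r_\lambda}$.

- If $|\lambda|<1$, this component is zero.
- If $|\lambda|>1$, take $\xi_n=z^{-n}\xi$, which tends to zero.
- If $|\lambda|=1$, the substitution $z=\lambda e^t$ identifies the algebra with $\mathbb C[t]/(t^{r_\lambda})$. The component is a combination of monomials $t^l$ with $2l\ge r_\lambda$. For such an $l$, take $P,Q$ from Lemma 4.2. Then
$$\xi_n=\lambda^{-n}n^{-l}Q(nt)\to0,\qquad z^n\xi_n=n^{-l}P(nt)\to t^l.$$

By (7), $f_{\tilde b}^*=f_b^*$ on $W_-$. The same argument with $z^{-1}$ in place of $z$ gives equality on $W_+$.

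**Necessity.** Let $w_0=Z^\top u_0\notin W_-\cup W_+$. Either $g_\circ$ does not divide $u_0$, or neither $g_-$ nor $g_+$ divides $u_0$. In each case we construct a real even function $F$ that depends only on $u\bmod g$ and satisfies
$$F(zu)=F(u),\qquad F(0)=0,\qquad F(u_0)>0.$$
Since $g$ divides every element of $\mathcal K$, we can then write $F(u)=F_0(Z^\top u)$.

*Case 1: $g_\circ$ does not divide $u_0$.* There is a root $\lambda$ of modulus one at which $u_0$ vanishes to order exactly $l\ge0$, with $2l<r_\lambda$. Set
$$F(u)=\frac{d^{2l}}{d\theta^{2l}}\,|u(\lambda e^{i\theta})|^2\Big|_{\theta=0}.$$
This quadratic form involves only derivatives of $u$ at $\lambda$ of order less than $r_\lambda$, and it has the required properties. For small $\kappa\ge0$,
$$f_b^*(w)=e^{-|w|^2-\kappa F_0(w)},\qquad f_\varepsilon^*(u)=e^{-|u|^2+\kappa F(u)}$$
are Gaussian characteristic functions satisfying (3) and (A3). The law of $Y$ does not depend on $\kappa$, whereas $f_b^*(w_0)$ does.

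*Case 2: neither $g_-$ nor $g_+$ divides $u_0$.* Let $\pi_\pm u$ be the class of $u$ in $\mathcal A_\pm=\mathbb R[z]/(g_\pm)$, and fix norms on these spaces. For some $\rho<1$ and all $n\ge0$, the operators $z^n$ on $\mathcal A_-$ and $z^{-n}$ on $\mathcal A_+$ have norm at most $C\rho^n$.

Choose an even smooth function $\chi\ge0$ on $\mathcal A_-\times\mathcal A_+$, positive at $(\pi_-u_0,\pi_+u_0)$, with compact support in $\{(\xi,\zeta):\xi\ne0,\ \zeta\ne0\}$. Set
$$F(u)=\sum_{n\in\mathbb Z}\chi(z^n\pi_-u,\,z^n\pi_+u).$$
The term of index $n$ vanishes unless $|u|\ge c\rho^{-|n|}$. This follows from its first argument when $n\ge0$ and from its second when $n<0$. Thus $F$ is smooth and vanishes near zero, and only indices $|n|\le C\log(2+|u|)$ contribute. It has the required properties, and $F(u)\le C\log(2+|u|)$.

A derivative of fixed order of the $n$-th term grows at most exponentially in $|n|$. So every derivative of $F$ has polynomial growth. The same statements hold for $F_0$, which is $F$ composed with a linear right inverse of $Z^\top$. Now put
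$$f_b^*(w)=e^{-|w|-\kappa F_0(w)},\qquad f_\varepsilon^*(u)=e^{-|u|+\kappa F(u)}.$$
The difference $f_\varepsilon^*(u)-e^{-|u|}$ is a real even Schwartz function. It vanishes at zero, and each of its seminorms is $O(\kappa)$. Its inverse Fourier transform is therefore real, has integral zero, and is bounded by $C\kappa\langle x\rangle^{-J-1}$.

Since $e^{-|u|}$ is the transform of the Cauchy density $c\langle x\rangle^{-J-1}$, the function $f_\varepsilon^*$ is a characteristic function for small $\kappa$. So is $f_b^*$, by the same argument in dimension $q$. We conclude as in Case 1.

Finally, the law of $Mb$ is equivalent to the restriction of $f_b^*$ to the row space of $M$. A subspace contained in $W_-\cup W_+$ is contained in one of the two. □

### 4.2. Proof of Corollary 2.2

1. The polynomial $(z-1)^r$ divides $u$ exactly when $\sum_ju_jt_j^l=0$ for all $l<r$. Hence $g=(z-1)^{p+1}$ and $g_\circ=(z-1)^{\lfloor p/2\rfloor+1}$. It follows that $W_-=W_+=\{w:w_l=0\text{ for }l\le p/2\}$.

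2. Divisibility of $u$ by $g_\pm g_\circ$ depends only on $Z^\top u$. Taking $u=1$ shows that $W_\pm=\mathbb R^q$ if and only if $g_\pm g_\circ=1$.

3. Fix linearly independent first $q$ rows. Then $\mathcal K$ contains $z^q+P_1$ and $z^{q+1}+P_2$, where $P_1,P_2\in\mathcal P_{q-1}$ are invertible linear images of the next two rows. The resultant of these two polynomials is a polynomial in $(P_1,P_2)$ that is nonzero at $(0,1)$. So $g=1$ almost everywhere. □

### 4.3. Proof of Theorem 2.3

*Sufficiency.* The argument following (7) gives $H(u)=h(s,v)$, where $h$ is continuous and $(s,v)=(\sum u_j,\sum t_ju_j)$. By assumption, some pair of times is mapped to another pair by a translation $\tau\ne0$. Every $(s,v)$ comes from a vector $u$ supported on the first pair. Moving this vector to the second pair and using stationarity gives $h(s,v+\tau s)=h(s,v)$. Hence
$$h\big(v/(n\tau),v\big)=h\big(v/(n\tau),0\big)\qquad\text{for all }n\geq1.$$
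Letting $n\to\infty$ gives $h(0,v)=1$, so $f_\beta^*$ is identified.

*Necessity.* Suppose that the gaps are distinct. We use the classical fact that finitely many projections do not determine a law in the plane. Let $p_0^*(w)=e^{-|w|}$ and $p_1^*=p_0^*+\kappa\chi$. Here $\chi$ is real, even and smooth, $\chi(0,1)\ne0$, and its compact support misses all the lines $\mathbb R(1,t_j)$. For small $\kappa>0$, both $p_0$ and $p_1$ are densities, as in Case 2 above. Each variable $c_1+c_2t_j$ has the same law whether $c=(c_1,c_2)$ has density $p_0$ or $p_1$.

Let $\theta>0$ be smaller than the distance between any two distinct elements of $\{t_l-t_j:1\le j,l\le J\}$. For $\iota\in\{0,1\}$, take a Poisson process of points $(x,c)$ with intensity $\theta^{-1}dx\,p_\iota(c)\,dc$. Define the stationary process
$$e_\iota(t)=\sum_{(x,c)}\sum_{j=1}^J(c_1+c_2t_j)\,\mathbb 1\{t-t_j\in[x,x+\theta)\}.$$
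The interval $[x,x+\theta)$ contains at most one of the values $t_l-t_j$. If this value is zero, the point contributes $Zc$ to the error vector. If it is nonzero, it comes from a single pair $(l,j)$, and the point contributes $c_1+c_2t_j$ to coordinate $l$ only. Therefore
$$f_\varepsilon^*(u)=R(u)\exp\{p_\iota^*(Z^\top u)-1\},$$
where $R$ is a compound Poisson characteristic function that does not depend on $\iota$.

Take $f_b^*(w)=\exp\{p_{1-\iota}^*(w)-1-|w|^2\}$. The two models satisfy the assumptions and give the same law to $Y$, but they give different values to $f_\beta^*(1)$. □

### 4.4. Proof of Theorem 3.1

Constants depend only on $L$. The loss never exceeds $CN$. We may therefore assume that $N$ is large and discard events of probability $O(N^{-2})$.

Let $\tau=N^{1/4}$ and $I_k=\mathbb 1\{\max_{j\le3}|Y_{k,j}|\le\tau\}$. All the $I_k$ equal one, except on an event of probability at most $3LN^{-2}$. So we multiply the $k$-th summands of $\hat A$ and $\hat B$ by $I_k$ and keep the same notation. The summands are now bounded by $2\tau$, and uniformly in $v$,
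$$|\mathbb E\hat A-A|+|\mathbb E\hat B-B|\le C\tau^{-11}\le CN^{-2},\qquad\mathbb E|\hat A-A|^4+\mathbb E|\hat B-B|^4\le CN^{-2}. \tag{8}$$

*Step 1: location of $\hat m$.* Let
$$\Omega_1=\Big\{\sup_{[0,N]}\big(|\hat A-A|+|\hat B-B|\big)\le k_N/8\Big\}.$$
The four functions are $C\sqrt N$-Lipschitz. Lemma A.1, applied on a grid of mesh $N^{-2}$, gives $\mathbb P(\Omega_1^c)\le CN^3e^{-c\log^2N}\le CN^{-2}$.

Work on $\Omega_1$, at a point of $[0,N]$ where $\max(|B|,|\hat B|)\ge k_N$. There $|\hat B|/|B|$ and $(|\hat A|+|\hat B|)/(|A|+|B|)$ both lie in $[7/8,8/7]$, so $\omega/2\le\hat\omega\le2\omega$. Since $\omega\ge1/|B|$ and $\hat\omega\ge1/|\hat B|$, this applies below $m[2\omega]$ and below $\hat m$. Hence
$$\underline m:=m[2\omega]\ \le\ \hat m\ \le\ \overline m:=m[\omega/2]\qquad\text{on }\Omega_1.$$

On $[0,\overline m)$ we have $V\le4$ and $\omega\le2/k_N$. Moreover $\|B\|^2\le2\pi L$ by (A4), and $|B|\omega\ge1$. The Cauchy–Schwarz inequality gives $\overline m\le C\sqrt N$.

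*Step 2: expansion.* Put
$$U_1=\frac{\hat A-\psi\hat B}{B},\quad U_2=\frac{\hat B-B}{B},\quad S(v)=\int_0^vU_1,\quad T(v)=\int_0^v\big(|U_1|^2+|U_2|^2\big).$$
Both $|U_1|$ and $|U_2|$ are at most $\omega(|\hat A-A|+|\hat B-B|)$. We also have
$$\frac{\hat A}{\hat B}-\psi=U_1-\frac{U_1U_2}{1+U_2}.$$
On $\Omega_1$, $|1+U_2|\ge1/2$ below $\hat m$. The map $\Pi$ is a contraction and fixes $f_\beta^*(v)$. So (4) gives, for $0<v<\hat m$,
$$|\hat f_{\beta,\hat m}^*(v)-f_\beta^*(v)|\le|f_\beta^*(v)|\,\big(|S(v)|+T(v)\big)\,e^{|S(v)|+T(v)}. \tag{9}$$

*Step 3: the linear term.* By (A4) and Plancherel's formula, every compactly supported $\varphi\in\mathbb L^2$ satisfies
$$\mathbb E\Big[(1+Y_j^2)\Big|\int\varphi(w)e^{iwD_j}dw\Big|^2\Big]\le2\pi L\|\varphi\|^2,\qquad j=1,2. \tag{10}$$
Fix $0<v<\overline m$. The variable $S(v)$ is the mean of $N$ i.i.d. variables. Applying (10) to $1/B$ and $\psi/B$ on $[0,v]$ bounds their second moment by $CNV(v)$. Their modulus is at most
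$$C\tau\int_0^v\omega\le C\tau\sqrt{\overline m}\sqrt{NV(v)}\le CN\sqrt{V(v)}.$$
By (8), $|\mathbb ES(v)|\le C\sqrt{V(v)}$. Lemma A.1, applied to real and imaginary parts, gives $\mathbb E\exp\{8|S(v)|/\sqrt{V(v)}\}\le C$. Since $V(v)\le4$,
$$\mathbb E|S(v)|^4\le CV(v)^2,\qquad\mathbb Ee^{4|S(v)|}\le C. \tag{11}$$

*Step 4: the remainder.* Minkowski's inequality and (8) give
$$\mathbb ET(v)^2\le CV(v)^2. \tag{12}$$
The variable $\sqrt{T(\overline m)}$ is the norm of $(U_1,U_2)$ in $\mathbb L^2([0,\overline m])^2$, and its expectation is at most $C$. After centering, this pair is a sum of $N$ independent elements, each of norm at most $C\tau/\sqrt N=CN^{-1/4}$. By (10), its scalar product with a unit vector has variance at most
$$\frac CN\sup_{[0,\overline m)}\omega^2\le\frac C{\log^2N}.$$
Apply Lemma A.2 with $x=1$. For a suitable constant $C_0$, the event $\Omega_2=\{T(\overline m)\le C_0\}$ satisfies $\mathbb P(\Omega_2^c)\le CN^{-2}$.

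*Step 5: conclusion.* On $\Omega_2$ and for $v<\overline m$,
$$(|S|+T)^2e^{2|S|+2T}\le C(|S|^2+T)e^{2|S|}.$$
By Cauchy–Schwarz, (11) and (12), the right side has expectation at most $CV(v)\le C'\min(V(v),1)$. With (9), this bounds the contribution of frequencies $v<\hat m$ on $\Omega_1\cap\Omega_2$. For $v>\hat m$ the error is $|f_\beta^*(v)|$, and then $v>\underline m$. Negative frequencies follow by conjugation. Thus
$$\mathbb E\|f_\beta-\hat f_{\beta,\hat m}\|^2\le C\int_0^\infty|f_\beta^*|^2\min(V,1)+C\int_{\underline m}^\infty|f_\beta^*|^2+\frac CN.$$
If $m\in\mathcal M_N$, the definition of $\underline m$ gives $V\ge1/4$ on $(\underline m,m]$. Splitting both integrals at $m$ proves (6). □

### 4.5. Proof of Theorem 3.2

Set $\sigma=\delta+1/2$, $a=\sigma+\gamma$ and $m=N^{1/(2a+1)}$. The claimed rate is $m^{-2\delta}$.

**Upper bound.** On the class, $\omega(v)\le C\langle v\rangle^a$. So $\sup_{[0,m]}\omega\le C\sqrt{N/m}$, and $m\in\mathcal M_N$ for large $N$. The right side of (6) is then at most $C(m^{-2\delta}+m^{2\gamma+2}/N)\le Cm^{-2\delta}$. Bounded values of $N$ are absorbed in the constant.

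**Lower bound.** We compare two models that place the same perturbation either on the slope or on the errors.

*Step 1: the two models.* Let $p_\sigma$ and $p_\gamma$ be the densities of Lemma A.4. Fix an even integer $r\ge a+7J+1$. Let $K$ be a small nonzero multiple of the $r$-th derivative of a nonzero even smooth function supported in $[-1,1]$. Put $K_m=mK(m\,\cdot)$ and $h=K^*$. Then $h$ is a real Schwartz function that vanishes to order at least $r$ at zero.

By Lemma A.4, we can choose the multiple, independently of $m\geq1$, so that
$$|h|\le1/2,\qquad|p_\sigma*K_m|\le p_\sigma/2,\qquad|p_\gamma*K_m|\le p_\gamma/2.$$

Given a density $\varrho$, define a stationary error sequence as follows. With probability $1/2$, the errors are i.i.d. Student variables with 13 degrees of freedom. Otherwise, draw $\nu$ uniformly in $\{1,\dots,J\}$ and set
$$\varepsilon_j=\begin{cases}\xi_{j-1}+\zeta_j&\text{if }j\equiv\nu\pmod J,\\ \xi_j&\text{otherwise.}\end{cases}$$
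Here the $\xi_j$ are standard normal, the $\zeta_j$ have density $\varrho$, and all variables are independent. Take $\alpha=0$ and
$$\text{model 0: }(f_\beta,\varrho)=(p_\sigma,\ p_\gamma+p_\gamma*K_m),\qquad\text{model 1: }(f_\beta,\varrho)=(p_\sigma+p_\sigma*K_m,\ p_\gamma).$$

In both models, $f_\eta^*$ is the sum of $\varrho^*/(2J)$, which comes from $\nu=2$, and of nonnegative terms that decrease exponentially. So $f_\eta^*\asymp\langle v\rangle^{-\gamma}$. Also $f_\beta^*\asymp\langle v\rangle^{-\sigma}$, with a bounded logarithmic derivative. The twelfth moments are bounded, and so is $(1+x^2)f_\beta(x)$ because $\sigma>1$. All these bounds are uniform in $m$. Both models therefore lie in $\mathcal C(\delta,\gamma,L)$ for $L\ge L_0$.

The squared distance between the two slope densities is
$$\frac1{2\pi}\int\langle v\rangle^{-2\sigma}h(v/m)^2\,dv\ge cm^{-2\delta}. \tag{13}$$

Let $P_0$ and $P_1$ be the two densities of $Y$. Splitting according to the components of the error law, write
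$$P_1-P_0=\tfrac12\Gamma_0+\tfrac1{2J}\sum_{\nu=1}^J\Gamma_\nu.$$

*Step 2: the Student component.* Let $G$ be the product Student density on $\mathbb R^J$, and let $t=(1,\dots,J)$. Then
$$P_0(y)\ge\tfrac12\int G(y-xt)p_\sigma(x)\,dx\ge c\langle y\rangle^{-14J}. \tag{14}$$
For $|s|\le1$ we have $|\partial_s^rG(y-st)|\le CG(y)$. The moments of $K$ of order less than $r$ vanish, so Taylor's formula gives
$$\Big|\int G(y-st)K_m(s)\,ds\Big|\le Cm^{-r}G(y).$$
Hence $|\Gamma_0|\le Cm^{-r}P_0$, and $\int\Gamma_0^2/P_0\le Cm^{-2r}$.

*Step 3: the other components.* Let $\nu\ge2$ and put $w=u_\nu$. Let $x\in\mathbb R^{J-1}$ consist of $u_{\nu-1}+u_\nu$ and of the $u_j$ with $j\notin\{\nu-1,\nu\}$. The change of variables $u\mapsto(w,x)$ is invertible, and $\sum_jju_j=w+\ell(x)$ for a linear form $\ell$. We obtain
$$\Gamma_\nu^*=\langle w+\ell(x)\rangle^{-\sigma}\langle w\rangle^{-\gamma}e^{-|x|^2/2}\Big[h\Big(\frac{w+\ell(x)}m\Big)-h\Big(\frac wm\Big)\Big].$$
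For $\nu=1$ the same formula holds with $w=u_1$, $x=(u_2,\dots,u_J)$ and an extra factor $e^{-w^2/2}$. The bracket equals
$$\frac{\ell(x)}m\int_0^1h'\Big(\frac{w+s\ell(x)}m\Big)\,ds.$$

By the choice of $r$, we have $|h^{(n)}(y)|\le C|y|^a\langle y\rangle^{-1}$ for $1\le n\le7J+1$. We also have $\langle w+y\rangle^{\pm1}\le\sqrt2\,\langle w\rangle^{\pm1}\langle y\rangle$. By Leibniz's rule, every derivative of $\Gamma_\nu^*$ of order at most $7J$ is bounded by
$$Cm^{-a-1}\langle w/m\rangle^{-1}\langle x\rangle^Ce^{-|x|^2/2}.$$
Its squared $\mathbb L^2$ norm is thus at most $Cm^{-2a-1}$. By (14) and Plancherel's formula,
$$\int\frac{\Gamma_\nu^2}{P_0}\le C\int\langle y\rangle^{14J}\Gamma_\nu(y)^2\,dy\le Cm^{-2a-1}.$$

Steps 2 and 3 give $\chi^2(P_1,P_0)\le Cm^{-2a-1}=C/N$. Lemma A.3 and (13) complete the proof. □

## Appendix A

**Lemma A.1** (Bennett's and Bernstein's inequalities). *Let $X$ be a sum of independent centered real variables bounded by $M$, with $\operatorname{Var}X\le\upsilon$. For $\lambda,x>0$ and a universal $c>0$,*
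$$\log\mathbb Ee^{\lambda X}\le\frac{\upsilon}{M^2}\big(e^{\lambda M}-1-\lambda M\big),\qquad\mathbb P(|X|\ge x)\le2e^{-c\min(x^2/\upsilon,\,x/M)}.$$

**Lemma A.2** (Talagrand's inequality; see Massart, 2000). *Let $X$ be a sum of independent centered elements of a separable Hilbert space, each of norm at most $M$. Suppose that the scalar product of $X$ with any unit vector has variance at most $\upsilon$. For $x>0$ and a universal $c>0$,*
$$\mathbb P\big(\|X\|\ge2\mathbb E\|X\|+x\big)\le e^{-c\min(x^2/\upsilon,\,x/M)}.$$

**Lemma A.3** (two-point bound; see Tsybakov, 2009, Theorem 2.2). *Suppose that two models have targets $f_0,f_1$, and that their laws for one observation satisfy $\chi^2(P_1,P_0)\le C/N$. Then every estimator based on $N$ i.i.d. observations has, in one of the two models, a quadratic risk of at least $c\|f_0-f_1\|^2$. The constant $c>0$ depends only on $C$.*

**Lemma A.4.** *For $s>0$, the function $\langle v\rangle^{-s}$ is the characteristic function of a density $p_s$ with exponential tails, which is bounded if $s>1$. Moreover, for $0<\theta\le1$ and $x\ne0$,*
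$$\frac1{2\theta}\int_{x-\theta}^{x+\theta}p_s\le C_s\,p_s(x).$$

*Proof.* The function $p_s$ is the Bessel kernel (Aronszajn and Smith, 1961). It is even, positive and decreasing on $(0,\infty)$. It has order $|x|^{s/2-1}e^{-|x|}$ at infinity. Near zero it has order $|x|^{s-1}$, $\log(1/|x|)$ or $1$, according as $s<1$, $s=1$ or $s>1$. If $|x|\ge2\theta$, these estimates give $p_s\le Cp_s(x)$ on the whole interval. If $|x|<2\theta$, they bound the average by $Cp_s(2\theta)\le Cp_s(x)$. □

## References

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79:987–1020.

Aronszajn, N. and Smith, K. T. (1961). Theory of Bessel potentials I. *Annales de l'Institut Fourier*, 11:385–475.

Bayart, F. and Matheron, É. (2009). *Dynamics of Linear Operators*. Cambridge University Press.

Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

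Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81:535–580.

Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *Journal of Multivariate Analysis*, 140:31–46.

Comte, F. and Samson, A. (2012). Nonparametric estimation of random-effects densities in linear mixed-effects model. *Journal of Nonparametric Statistics*, 24:951–975.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics*, 36:665–685.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80:2105–2152.

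Guvenen, F. (2009). An empirical investigation of labor income processes. *Review of Economic Dynamics*, 12:58–79.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31:443–448.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65:139–165.

Mabon, G. (2014). Adaptive estimation of random-effects densities in linear mixed-effects model. CREST Working Paper 2014-41.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 28:863–884.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7:307–330.

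Pinheiro, J. and Bates, D. (2000). *Mixed-Effects Models in S and S-PLUS*. Springer.

Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
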